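# The Price of Algebraic Reduction for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic method of Grigoletto and Ticozzi reduces a hidden Markov model (HMM) by projecting its dynamics with the dual of a conditional expectation. We determine how many states the method needs when the law of the first $L$ outputs, over $m$ symbols, must be reproduced only up to total variation error $\varepsilon$. An unconstrained HMM needs at most $m^L$ states. We construct models whose reductions need $\exp(\Omega((L\log m/\varepsilon)^2))$ states, even if the two factors of the projection are replaced by arbitrary stochastic matrices. Conversely, every HMM, of whatever size, has a reduction by a single conditional expectation that attains this bound up to a factor $O(\log^4 L)$ in the exponent.

## I. Introduction

Hidden Markov models often have many more states than their outputs require. Linear realization theory identifies the redundant directions [2], but removing them may destroy positivity. Grigoletto and Ticozzi [1] avoid this by factoring the dual of a conditional expectation into two stochastic matrices $J,R$, and replacing the model $(P,C)$ with $(RPJ,CJ)$. The method has since been iterated and extended to quantum systems [3], [4].

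The reductions of [1] are exact, so a generic model cannot be reduced at all. Its authors therefore propose to relax the method and preserve the marginals only approximately. In this paper we show how far such a relaxation can go.

Let $D(m,L,\varepsilon)$ be the number of states that an algebraic reduction needs, in the worst case, to reproduce $L$ consecutive outputs within $\varepsilon$. We prove that

$$c_0\Big(\frac{L\log m}{\varepsilon}\Big)^2\le \log D(m,L,\varepsilon)\le C_0\Big(\frac{L\log m}{\varepsilon}\Big)^2\log^4(2L) \tag{1}$$

for $m\ge4$, $L\ge3$ and $m^{-c_0L}\le\varepsilon\le c_0$, where $c_0,C_0>0$ are absolute constants. For an HMM built from scratch, the logarithm of the number of states is at most $L\log m$. Thus projection squares the exponent, and it pays for accuracy as well. The lower bound holds for every algebra, every reference distribution, any number of iterations, and soft assignments of states to blocks.

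Approximate aggregation has been examined from several directions. Error bounds for a given aggregation are derived in [5], [6], information-theoretic criteria for choosing one are surveyed in [7], and approximate algebraic reductions of finite Markov chains are the subject of [8]. Bounds independent of the original dimension are known for the static problem of quantizing one random variable while retaining its information about another [9]–[11]. They rest on quantizing a simplex of conditional laws, which in our setting gives only $\log D=O(m^L\log(2L/\varepsilon))$. We know of no earlier bound of the order (1), in either direction.

Several of our tools are borrowed. Refining a partition until two variables are nearly independent is the idea of entropy regularity [12] and of the pinning lemma [13], [14], whose rate is shown to be optimal in [15]. Our use of rejection sampling follows [16]. That weakly correlated sign vectors resist quantization is observed in [11, Prop. 4], for exponentially large alphabets.

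The lower bound here needs a small alphabet, and it must withstand reductions that recode every state. The upper bound must control the repeated use of one projection without losing a power of $L$. Meeting these requirements is the technical contribution of the paper.

Section II defines the problem and Section III collects two preliminary results. Sections IV and V prove the lower and upper bounds. Section VI gives examples, and Section VII lists what remains open. Three longer arguments are placed in the appendices.

### A. Basic notation

We write $[n]=\{1,\dots,n\}$, and $\wedge$ for the entrywise product. Stochastic matrices are column-stochastic, and logarithms are natural. The symbols $H$, $I$ and $\mathrm{TV}$ denote entropy, mutual information and total variation distance. A partition $G$ is identified with the map sending each state to its block, and $p(g)$ is the mass of the block $g$. Constants in $O(\cdot)$ are absolute.

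## II. HMM reductions and problem definition

An HMM is a pair of stochastic matrices $P\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$. With initial distribution $p_0$ and $D_y=\mathrm{diag}(e_y^TC)$, it assigns to the word $y_{0:L-1}$ the probability

$$\mathbf 1^TD_{y_{L-1}}P\cdots D_{y_1}PD_{y_0}p_0 .$$

As in the multi-time problem of [1], the model to be reduced has $C\in\{0,1\}^{m\times n}$. We write $c(z)$ for the symbol emitted by state $z$.

A unital subalgebra of $\mathbb R^n$ corresponds to a partition $G$ of $[n]$. For a positive vector $p$, the dual of the associated conditional expectation is $\Pi_G=JR$, where

$$R_{gz}=1[G(z)=g],\qquad J_{zg}=1[G(z)=g]\,p(z)/p(g). \tag{2}$$

Thus $\Pi_G$ redraws the state within its block according to $p$.

**Definition 1.** An *algebraic reduction* of $(P,C,p_0)$ is a model $(RPJ,CJ,Rp_0)$ with $R,J$ as in (2). A *stochastic reduction* of dimension $d$ is a model $(RPJ,CJ,\check p_0)$ in which $R\in\mathbb R^{d\times n}$ and $J\in\mathbb R^{n\times d}$ are arbitrary stochastic matrices and $\check p_0$ is an arbitrary distribution. A reduction is *$(L,\varepsilon)$-accurate* if its law of $y_{0:L-1}$ is within total variation distance $\varepsilon$ of the original one.

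Stochastic reductions are closed under composition, so they include all iterations of algebraic ones.

**Problem 1.** Find the least number $D(m,L,\varepsilon)$ such that every $(P,C,p_0)$ with $m$ symbols has an $(L,\varepsilon)$-accurate algebraic reduction with at most that many states.

*Remark 1.* Three elementary bounds frame the problem.

1. Any law on $[m]^L$ is produced by an HMM with $m^L$ states, which draws the whole word at time $0$ and shifts it cyclically.
2. For $L=2$, $m$ states suffice: take $G=c$ and let $p\to p_0$. Hence (1) requires $L\ge3$.
3. Group the states that emit the same symbol and whose $L$-step output laws are within $\varepsilon/L$ of each other. Each of the $L$ redrawings then costs at most $\varepsilon/L$, so $\log D=O(m^L\log(2L/\varepsilon))$. Hence (1) requires a restriction of the form $\varepsilon\ge m^{-O(L)}$.

## III. Preliminary results: an information-theoretic viewpoint

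### A. A test on the hypercube

Let $\Omega=\{\pm1\}^N$. Means $\mathbb E_x$, norms and densities on $\Omega$ refer to the uniform law. The noise operator

$$\mathcal T_\rho f(x)=\mathbb E_z\, f(z)\prod_l(1+\rho x_lz_l)$$

multiplies the Fourier coefficient $\hat f(S)$ by $\rho^{|S|}$. The hypercontractive inequality [17, Ch. 10] states that $\|\mathcal T_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $0\le\rho\le1$ and $q\ge1$. For a density $f\le e^a$ it gives

$$\|\mathcal T_\rho f\|_q\le e^{a\rho^2(q-1)}. \tag{3}$$

Define the symmetric function

$$\Gamma(x,y)=\mathrm{Im}\prod_{l=1}^N\frac{1+\sqrt{-1}\,x_ly_l/\sqrt N}{\sqrt{1+1/N}}\in[-1,1].$$

**Lemma 1.** If $f\le e^a$ and $g\le e^b$ are densities and $a,b\ge1$, then

$$|\mathbb E_{x,y}f(x)g(y)\Gamma(x,y)|\le e^2\sqrt{ab/N}.$$

*Proof.* We may assume $ab\le N$. Expand the product, whose constant term is real. By Cauchy–Schwarz, the left side is at most

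$$\sum_{S\ne\emptyset}N^{-|S|/2}|\hat f(S)\hat g(S)|\le\sqrt{ab/N}\;\|\mathcal T_{1/\sqrt a}f\|_2\,\|\mathcal T_{1/\sqrt b}\,g\|_2 .$$

Both norms are at most $e$ by (3). ∎

### B. Decoupling the past from the future

Redrawing a state within its block makes the past and the future independent given the block. The next lemma shows how to refine a partition so that this changes their joint law only slightly. It is proved in Appendix B.

**Lemma 2.** Let $A-Z-B$ be a Markov chain of finite random variables, where $B$ takes at most $e^{T\mu}$ values, $T\ge2$ and $\mu\ge1$. Let $G$ be a partition of the values of $Z$, and suppose that

$$\max\{\mu,\ I(A;Z|G),\ I(B;Z|G)\}\le\phi .$$

For every $\beta>0$ there is a refinement $G'$, splitting each block into at most $e^\beta$ parts, such that

$$\sum_{a,b,g}\big|\mathbb P(a,b,g)-\mathbb P(a|g)\,\mathbb P(b,g)\big|=O\Big(\phi\sqrt{(\log T)/\beta}\Big),$$

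where $g$ ranges over the blocks of $G'$.

## IV. Lower bound

### A. Intuition

A small HMM can correlate two outputs by remembering the first one. A reduction must instead pass through a hidden state of the original model, and that state need not reveal which of its parts matters.

**Example 1.** Let the state at time $1$ be a uniform $r\times r$ sign matrix, which emits a blank. The output at time $0$ is a random row of the matrix, with its index. The output at time $2$ is a random column, with its index. The two always agree where they cross, and $\log m=\Theta(r)$.

Lump the matrices, with uniform weights. Agreement with probability $3/4$ requires three quarters of the entries, on average, to survive the redrawing. By Fano's inequality this takes $2^{\Omega(r^2)}$ blocks.

General reductions have more freedom. By recoding the neighbouring states, they can use the transitions into and out of the middle state as communication channels. We therefore make both transitions noisy, the first much more than the second. We also draw the visible states from a random code whose rate is far above both capacities.

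### B. Proposed model

Fix a large absolute constant $\kappa$, and then $c_0>0$ small in terms of $\kappa$. Constants in $O(\cdot)$ do not depend on $\kappa$. Let $m\ge4$, $L\ge3$ and $m^{-c_0L}\le\varepsilon\le c_0$. Set

$$N=\Big\lfloor\Big(\frac{L\log m}{24\kappa^3\varepsilon}\Big)^2\Big\rfloor,\quad u=\varepsilon\sqrt N,\quad M=\lceil e^{\kappa^3u}\rceil,\quad \sigma=\frac1{12\kappa^4}.$$

Then $e^{-u}\le\varepsilon\le c_0$, so $u$ is large. Moreover $N\le e^{4u}$ and $2M\le m^{L/12}$.

For $s=1,2$, let $\rho_s=\sqrt{\kappa^su/N}<1$ and $\psi_s(z)=\prod_l(1+\rho_sz_l)$. Since $\mathbb E_z\psi_s^2\le e^{\kappa^su}$, the density $\psi_s$ gives mass at most $\varepsilon$ to the set $\{\psi_s>e^{\kappa^su}/\varepsilon\}$. Let $\varphi_s$ be $\psi_s$ conditioned on the complement of this set. Then

$$\mathrm{TV}(\varphi_s,\psi_s)\le\varepsilon,\qquad\varphi_s\le2\psi_s,\qquad\varphi_s\le e^{2\kappa^su}. \tag{4}$$

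The code is supplied by the following lemma, proved in Appendix B.

**Lemma 3.** There are points $x_1,\dots,x_M\in\Omega$ with these properties.

**(a)** For all $x,z\in\Omega$ and $s=1,2$, the averages over $x_1,\dots,x_M$ of $\varphi_s(\cdot\wedge z)$ and of $\varphi_2(\cdot\wedge z)\Gamma(x,\cdot)$ are within $\varepsilon$ of their means over $\Omega$.

**(b)** If $\alpha\le e^a/M$ and $\beta\le e^b/M$ are distributions on $[M]$, with $u\le a,b\le12\kappa^2u$, then

$$\sum_{i,j}\alpha(i)\beta(j)\Gamma(x_i,x_j)\le27\sqrt{ab/N}.$$

**(c)** For every density $f\le e^{\sigma N}$, at most $e^{5\kappa u}$ indices $j$ satisfy $\mathbb E_zf(z)\varphi_1(x_j\wedge z)>4e^u$.

Split the alphabet into a blank $*$ and two sets $\mathbb A_1,\mathbb A_2$ of sizes $\lceil(m-1)/2\rceil$ and $\lfloor(m-1)/2\rfloor$. Put $k=\lfloor(L-1)/2\rfloor$. Since $|\mathbb A_1|\ge m^{1/3}$ and $k\ge L/4$, the set $\mathbb A_1^{k-1}\times\mathbb A_2$ contains at least $m^{L/12}/2\ge M$ words. Assign a distinct word to each $j\in[M]$.

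The model has state space $([M]\times[k])\cup\Omega$, and $p_0$ is uniform on the states $(j,1)$.

- State $(j,t)$ emits the $t$-th letter of the word of $j$. If $t<k$, it moves to $(j,t+1)$.
- State $(j,k)$ moves to $z\in\Omega$ with probability $2^{-N}\varphi_1(x_j\wedge z)$.
- State $z\in\Omega$ emits $*$ and moves to $(j,1)$ with probability proportional to $\varphi_2(x_j\wedge z)$.

Let $A$ and $B$ be the indices spelled by $y_{0:k-1}$ and $y_{k+1:2k}$. Define the statistic $\Phi=\Gamma(x_A,x_B)$, with $\Phi=0$ if either word is unassigned.

**Lemma 4.** In this model, $A$ and $B$ take each value with probability at most $2/M$, and $\mathbb E\Phi\ge0.3\,\kappa^{3/2}\varepsilon-O(\varepsilon)$.

*Proof.* The index $A$ is uniform. By Lemma 3(a), the state $z$ at time $k$ has density at most $1+\varepsilon$, and $\mathbb P[B=j|z]\le\varphi_2(x_j\wedge z)/((1-\varepsilon)M)$. This proves the first claim.

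By Lemma 3(a) again,

$$\mathbb E[\Phi\,|\,A,z]=\mathbb E_y\varphi_2(y\wedge z)\Gamma(x_A,y)+O(\varepsilon).$$

Replacing both $\varphi_s$ by $\psi_s$ costs a further $O(\varepsilon)$, and makes the coordinates of $x_A\wedge y$ independent with mean $\rho_1\rho_2$. Since $\rho_1\rho_2/\sqrt N=\kappa^{3/2}\varepsilon/N$ and $\kappa^{3/2}\varepsilon\le1$, the resulting expectation is

$$\frac{\mathrm{Im}\,(1+\sqrt{-1}\,\kappa^{3/2}\varepsilon/N)^N}{(1+1/N)^{N/2}}\ge e^{-1/2}\sin\Big(N\arctan\frac{\kappa^{3/2}\varepsilon}N\Big)\ge0.3\,\kappa^{3/2}\varepsilon.\qquad∎$$

### C. Small reductions fail the test

We first bound the contribution to $\mathbb E\Phi$ of an event on which $A$ and $B$ are linked through a variable that reveals little about them.

**Lemma 5.** In an $(L,\varepsilon)$-accurate stochastic reduction of the model, let $E$ be an event such that

$$\mathbb P[A=i,B=j,E]=\sum_wr(w)\alpha_w(i)\beta_w(j)\qquad(i,j\in[M]).$$

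Suppose that $r,\beta_w,\lambda,\lambda'$ are nonnegative vectors of mass at most $1$, and that

$$0\le\alpha_w\le e^a\lambda,\qquad\beta_w\le e^b\lambda',\qquad u\le a\le b\le3\kappa^2u .$$

Then $\mathbb E[\Phi1_E]\le O(\sqrt{ab/N})$.

*Proof.* Note that $\varepsilon\le\sqrt{ab/N}$. At most $\varepsilon M$ indices satisfy $\lambda(i)>1/(\varepsilon M)$. By Lemma 4 and accuracy, $A$ is one of them with probability at most $3\varepsilon$. The same holds for $\lambda'$ and $B$. At a cost of $6\varepsilon$, set the corresponding entries of $\alpha_w$ and $\beta_w$ to zero.

The terms with $\|\alpha_w\|_1\|\beta_w\|_1<\varepsilon$ contribute at most $\varepsilon$ in total. In every other term, $\|\alpha_w\|_1\ge\varepsilon$ and $\|\beta_w\|_1\ge\varepsilon e^{-a}$. After normalization, the two vectors are therefore bounded by $e^{3a}/M$ and $e^{4b}/M$. Apply Lemma 3(b) to these terms, and use $\sum_wr(w)\|\alpha_w\|_1\|\beta_w\|_1\le1$. ∎

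**Theorem 1.** Let $m\ge4$, $L\ge3$ and $m^{-c_0L}\le\varepsilon\le c_0$. The entire output process of the model above is generated exactly by an HMM with at most $m^L$ states. Nevertheless, every $(L,\varepsilon)$-accurate stochastic reduction of the model has dimension

$$d\ge\exp\big(c_0(L\log m/\varepsilon)^2\big).$$

*Proof.* The successive indices spelled by the output form a Markov chain on $[M]$. We can therefore replace $\Omega$ by $M$ blank-emitting states that remember the last index. This gives an equivalent HMM with $M(k+1)\le m^L$ states.

Suppose now that an accurate reduction has $d\le e^{\sigma N/2}$. Realize it as follows. Given the reduced state $W_t$, draw $U_t$ and $V_t$ independently from column $W_t$ of $J$. Emit $c(U_t)$, and obtain $W_{t+1}$ by passing $V_t$ through $P$ and then through $R$.

The variables $U_t$ and $V_t$ have the same law. Only the states $(v,k)$ emit letters of $\mathbb A_2$, and only those of $\Omega$ emit $*$. Hence, except with probability $2\varepsilon$, we have $V_{k-1}=(v,k)$ for some $v$, and $V_k\in\Omega$. Call $v$ *frequent* if $\mathbb P[V_{k-1}=(v,k)]>e^{-8\kappa u}$, and *rare* otherwise. Put $\lambda(i)=\mathbb P[A=i]$.

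*Frequent indices.* Let $E_1$ be the event that $V_{k-1}=(v,k)$ with $v$ frequent. There are $F\le e^{8\kappa u}$ such indices, and $A,B$ are independent given $V_{k-1}$. If $F>0$, apply Lemma 5 with

$$r(v)=1/F,\quad\alpha_v(i)=F\,\mathbb P[A=i,V_{k-1}=(v,k)],\quad\beta_v(j)=\mathbb P[B=j|V_{k-1}=(v,k)].$$

Taking $\lambda'$ to be the average of the $\beta_v$, we may use $a=b=8\kappa u$. Thus $\mathbb E[\Phi1_{E_1}]\le O(\kappa\varepsilon)$.

*Rare indices.* Let $r(w)=\mathbb E_zR_{wz}$, a distribution on the reduced states. By (4), the probability of passing from $V_{k-1}=(v,k)$ to $W_k=w$ is

$$Q(w|v)=\mathbb E_z\varphi_1(x_v\wedge z)R_{wz}\le e^{2\kappa u}r(w).$$

Call $(v,w)$ *bad* if $Q(w|v)>4e^ur(w)$. If $r(w)\ge e^{-\sigma N}$, Lemma 3(c) applies to $f(z)=R_{wz}/r(w)$, so at most $e^{5\kappa u}$ indices form a bad pair with $w$. The probability that $v$ is rare and $(v,W_k)$ is bad is therefore at most

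$$e^{5\kappa u}e^{-8\kappa u}e^{2\kappa u}+d\,e^{2\kappa u}e^{-\sigma N}\le2\varepsilon .$$

Here the second term covers all $w$ with $r(w)<e^{-\sigma N}$, and we used $N=u^2/\varepsilon^2$.

Let $E_2$ be the event that $V_{k-1}=(v,k)$ with $v$ rare, that $(v,W_k)$ is not bad, and that $V_k\in\Omega$. Conditioning on $W_k$ gives the factorization required by Lemma 5, with

$$r(w)\alpha_w(i)=\sum_{\substack{v\text{ rare}\\(v,w)\text{ not bad}}}\mathbb P[A=i,V_{k-1}=(v,k)]\,Q(w|v)\le4e^ur(w)\lambda(i),$$

$$\beta_w(j)=\mathbb P[V_k\in\Omega,\ B=j\,|\,W_k=w].$$

By (4) and Lemma 3(a), each transition from $\Omega$ to a state $(j,1)$ has probability at most $2e^{2\kappa^2u}/M$. Hence $\beta_w\le2e^{2\kappa^2u}\lambda'$, where $\lambda'$ is the law of $B$ when this transition is replaced by a uniform choice of $j$. We may thus take $a=2u$ and $b=3\kappa^2u$, obtaining $\mathbb E[\Phi1_{E_2}]\le O(\kappa\varepsilon)$.

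The disjoint events $E_1,E_2$ have total probability at least $1-4\varepsilon$, so the reduction has $\mathbb E\Phi\le O(\kappa\varepsilon)$. Accuracy and Lemma 4 require $\mathbb E\Phi\ge0.3\kappa^{3/2}\varepsilon-O(\varepsilon)$. For large $\kappa$ this is a contradiction. Therefore $d>e^{\sigma N/2}$, which gives the stated bound. ∎

## V. Upper bound

### A. Intuition

A redrawing destroys information about the past and about the future. By Lemma 2, a refinement makes its error proportional to the amount destroyed. For one redrawing, this amount may be of order $L\log m$. In a stationary chain that redraws at every step, however, the loss per step is at most the entropy of one new symbol.

To exploit this, we raise the frequency of redrawing gradually from $0$ to $1$. Each new partition refines an earlier one that already loses little. The result is a mixture of conditional expectations, which we then round to a single one.

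### B. An auxiliary stationary chain

Let $m,L\ge2$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon\le1$. Set

$$T=2L,\quad\gamma=1/L,\quad\mu=\log(3m),\quad\eta=\delta/T^2,\quad p=\gamma\sum_{t\ge0}(1-\gamma)^tP^tp_0 .$$

States with $p(z)=0$ can be placed in one extra block, with arbitrary weights, which is never visited. We thus assume $p>0$. All conditional expectations below use this $p$.

Let $h(z)=\eta\lfloor P_{zz}/\eta\rfloor$ and $\Lambda=\mathrm{diag}(h)$. We distinguish three moves, called *hold*, *jump* and *reset*:

$$P_{\rm h}=(1-\gamma)\Lambda,\qquad P_{\rm j}=(1-\gamma)(P-\Lambda),\qquad P_{\rm r}=\gamma p_0\mathbf 1^T.$$

Their sum is stochastic and fixes $p$.

For a threshold $\tau$ to be chosen later, call $z$ *heavy* if $p(z)>\tau$, and *light* otherwise. Let $G_0$ isolate each heavy state and group the light states by the value of $(c(z),h(z))$. Holds and heavy states are singled out for the sake of the final rounding.

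Let $\Pi$ be a convex combination of maps $\Pi_G$ with $G$ refining $G_0$. The identity $\mathrm{Id}$ is one such map. The *chain driven by $\Pi$* draws, from $Z_{t-1}$, a move and a state $Z_t^-$. After a hold it sets $Z_t=Z_t^-$. Otherwise it draws $Z_t$ from column $Z_t^-$ of $\Pi$. Its label $\xi_t$ consists of the move and the symbol $c(Z_t^-)=c(Z_t)$, and takes at most $e^\mu$ values.

The vector

$$q=(P_{\rm j}+P_{\rm r})p=(\mathbf 1-(1-\gamma)h)\wedge p$$

is proportional to $p$ on each block of $G_0$, so $\Pi q=q$. The chain therefore has a stationary version in which both $Z_t^-$ and $Z_t$ have law $p$. Let $\nu(\Pi)$ be its law of $\xi_{1:T}$.

**Lemma 6.** If $G$ refines $G_0$, the algebraic reduction defined by $G$ and $p$ is $(L,\varepsilon')$-accurate, with $\varepsilon'=5\,\mathrm{TV}(\nu(\Pi_G),\nu(\mathrm{Id}))$.

*Proof.* Resets occur independently with probability $\gamma$. Consider the event that a reset occurs among steps $1,\dots,L$ and that the first one is followed by $L-1$ steps without a reset. Its probability does not depend on $\Pi$ and is at least $(1-1/e)/e>1/5$.

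Given this event, the $L$ symbols starting at that reset follow the HMM $(\Lambda+\Pi(P-\Lambda),C,\Pi p_0)$. For $\Pi=\mathrm{Id}$, this is the original model. For $\Pi=JR$, the functions $h$ and $c$ are constant on blocks, so

$$(\Lambda+\Pi(P-\Lambda))J=J(RPJ),\qquad D_yJ=J\,\mathrm{diag}(e_y^TCJ).$$

The output law is then that of $(RPJ,CJ,Rp_0)$. ∎

### C. Proposed solution

Put

$$K=\lceil T^2/\delta\rceil,\qquad\beta=(T\mu/\delta)^2\log^3T,\qquad S=\exp\big(\beta(2+\log_2T)\big).$$

**Proposition 1.** For every $\tau$ there are refinements $G_1,\dots,G_K$ of $G_0$, each splitting every block into at most $S$ parts, such that $\bar\Pi=\frac1K\sum_k\Pi_{G_k}$ satisfies $\mathrm{TV}(\nu(\bar\Pi),\nu(\mathrm{Id}))=O(\delta)$.

*Proof.* Write $\Pi_k=\mathrm{Id}+\frac1K\sum_{i=1}^k(\Pi_{G_i}-\mathrm{Id})$. Suppose that $G_1,\dots,G_{k-1}$ have been chosen, and consider the stationary chain driven by $\Pi_{k-1}$. Realize it with independent uniform indices $\mathsf k_t\in[K]$. A step that is not a hold applies $\Pi_{G_{\mathsf k_t}}$ if $\mathsf k_t<k$, and $\mathrm{Id}$ otherwise. Let $e_t$ indicate that step $t$ is not a hold, and put $s=\mathbb P[e_t=1]>0$.

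Define a Markov chain $A-Z-B$ as follows. The pair $(A,Z)$ has the law of $(\xi_{t-T+1:t},Z_t^-)$ given $e_t=1$. Given $Z=z$, the variable $B$ has the law of $\xi_{t+1:t+T}$ given $Z_t=z$. Since $Z$ has law $q/s$, each $\Pi_{G_i}$ redraws $Z$ from its own conditional law given $G_i$.

*Step 1: earlier partitions lose little on average.* We claim that

$$\frac sK\sum_{i=1}^{k-1}I(A;Z|G_i)\le\mu,\qquad\frac sK\sum_{i=1}^{k-1}I(B;Z|G_i)\le\mu. \tag{5}$$

Given $\mathsf k_t$, the pairs $(e_t,Z_t)$ and $(e_t,Z_t^-)$ have the same law. Splitting according to $e_t$ and $\mathsf k_t$ shows that the two left sides equal, respectively,

$$H(\xi_{t-T+1:t}|Z_t,\mathsf k_t)-H(\xi_{t-T+1:t}|Z_t^-),$$

$$H(\xi_{t+1:t+T}|Z_t^-,e_t,\mathsf k_t)-H(\xi_{t+1:t+T}|Z_t).$$

Indeed, only the cases $e_t=1$, $\mathsf k_t=i<k$ contribute. They give $H(A|G_i)-H(A|Z)$ and $H(B|G_i)-H(B|Z)$. By stationarity and data processing,

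$$H(\xi_{t-T+1:t}|Z_t,\mathsf k_t)\le H(\xi_{t-T:t-1}|Z_{t-1})\le H(\xi_{t-T:t-1}|Z_t^-)\le H(\xi_{t-T+1:t}|Z_t^-)+\mu,$$

$$H(\xi_{t+1:t+T}|Z_t^-,e_t,\mathsf k_t)\le H(\xi_{t+1:t+T}|Z_{t-1})\le H(\xi_{t:t+T-1}|Z_{t-1})+\mu .$$

The last entropy equals $H(\xi_{t+1:t+T}|Z_t)$, so (5) follows.

*Step 2: choosing $G_k$.* Let $\phi=(6\mu/s)\min\{T,K/k\}\ge\mu$. We select a *parent* partition $G$ with $I(A;Z|G)\le\phi$ and $I(B;Z|G)\le\phi$. If $k\le K/T$, take $G=G_0$, since both quantities are at most $T\mu$. Otherwise $k\ge2$ and $\lfloor k/2\rfloor\ge k/3$, so (5) supplies a parent $G_i$ with $1\le i\le k/2$.

Let $G_k$ be the refinement of the parent given by Lemma 2. The index at least halves on passing to a parent, so $G_k$ arises from $G_0$ through at most $2+\log_2T$ refinements. This gives the bound $S$.

*Step 3: the error.* With $Z_0\sim p$, the law of $\xi_{1:T}$ is affine in each of the $T$ kernels used at times $1,\dots,T$. Expand $\nu(\Pi_k)$ using $\Pi_k=\Pi_{k-1}+\Delta/K$, where $\Delta=\Pi_{G_k}-\mathrm{Id}$. A term with $\Delta/K$ at $j$ specified times has $\ell_1$ norm at most $(2/K)^j$. The terms with $j\ge2$ therefore total $O(T^2/K^2)$.

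The term with $\Delta/K$ at time $t$ alone is $1/K$ times the difference of two laws, which use $\Pi_{G_k}$ and $\mathrm{Id}$ at that time. They agree on $e_t=0$. On $e_t=1$ they are marginals of $s\sum_g\mathbb P(a|g)\mathbb P(b,g)$ and $s\,\mathbb P(a,b)$. Summing over $t$ and using Lemma 2,

$$\|\nu(\Pi_k)-\nu(\Pi_{k-1})\|_1=O\Big(T\mu\min\Big\{\frac TK,\frac1k\Big\}\sqrt{\frac{\log T}\beta}+\frac{T^2}{K^2}\Big).$$

Since $\sum_{k\le K}\min\{T/K,1/k\}\le2+\log T$, the sum over $k$ is $O(\delta)$. ∎

The next result, proved in Appendix A, turns the mixture into one conditional expectation.

**Proposition 2.** The threshold $\tau$ can be chosen so that, for the partitions of Proposition 1, some refinement $G^*$ of $G_0$ has $S^{O(1)}$ blocks and satisfies $\mathrm{TV}(\nu(\Pi_{G^*}),\nu(\bar\Pi))=O(\delta)$.

**Theorem 2.** Let $m,L\ge2$ and $0<\varepsilon\le1$. Every $(P,C,p_0)$ with $m$ symbols has an $(L,\varepsilon)$-accurate algebraic reduction of dimension

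$$d\le\exp\big(C_0(L\log m/\varepsilon)^2\log^4(2L)\big).$$

*Proof.* By Propositions 1 and 2 and Lemma 6, the reduction defined by $G^*$ and $p$ has error $O(\delta)\le\varepsilon$. Its dimension satisfies $\log d=O(\log S)=O((T\mu/\delta)^2\log^4T)$. ∎

Theorems 1 and 2 together prove (1).

## VI. Examples

**Example 2 (three outputs).** For $L=3$, (1) reads $\log D=\Theta(\log^2m/\varepsilon^2)$. At a small fixed error, two outputs can be preserved with $m$ states, while three require $m^{\Theta(\log m)}$. Yet the hard process has an exact HMM with $2M<m$ states. At $\varepsilon=m^{-3c_0}$, reductions need $\exp(m^{\Omega(1)})$ states.

**Example 3 (single-time marginals).** The obstruction also applies to the single-time problem of [1]. Take $L=3$, and let the initial conditions be the point masses at the states $(i,1)$. Suppose that $(RPJ,CJ)$, with suitable initial distributions, reproduces their marginals at each of $t=0,1,2$ within $\varepsilon/3$.

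The first two original outputs are deterministic, so each joint law is reproduced within $\varepsilon$. Averaging over $i$ gives a $(3,\varepsilon)$-accurate stochastic reduction. Hence $d\ge\exp(9c_0\log^2m/\varepsilon^2)$.

**Example 4 (perturbations).** Change each column of $P$ by at most $\varepsilon/(4L)$ in total variation. The $L$-step laws of the model and of any reduction then move by at most $\varepsilon/4$. The dimension bound of Theorem 1 therefore holds, at accuracy $\varepsilon/2$, on a neighbourhood of $P$ that contains strictly positive matrices.

## VII. Conclusions and Future Work

Over a finite horizon, allowing an error makes algebraic reduction possible for every HMM, with a dimension independent of the original one. The logarithm of the worst-case dimension is of order $(L\log m/\varepsilon)^2$, up to a factor $\log^4L$. Passing from conditional expectations to arbitrary stochastic factors can gain at most that factor. A method that always approaches the size of the smallest HMM must therefore leave the form $(RPJ,CJ)$.

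We have not determined whether any power of $\log L$ is necessary. The lower bound uses at least four symbols, so $m=2,3$ are not covered. Finally, Theorem 2 is an existence result: Lemma 2 maximizes over partitions, and we do not give an efficient algorithm.

## References

[1] T. Grigoletto and F. Ticozzi, "Algebraic reduction of hidden Markov models," *IEEE Trans. Autom. Control*, 2023; arXiv:2208.05968.

[2] H. Ito, S. Amari and K. Kobayashi, "Identifiability of hidden Markov information sources and their minimum degrees of freedom," *IEEE Trans. Inf. Theory*, 1992.

[3] T. Grigoletto and F. Ticozzi, "Model reduction for quantum systems: Discrete-time quantum walks and open Markov dynamics," arXiv:2307.06319.

[4] T. Grigoletto, Y. Tao, F. Ticozzi and L. Viola, "Exact model reduction for continuous-time open quantum dynamics," arXiv:2412.05102.

[5] D. Andrieux, "Bounding the coarse graining error in hidden Markov dynamics," arXiv:1104.1025.

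[6] F. Michel and M. Siegle, "Formal error bounds for the state space reduction of Markov chains," arXiv:2403.07618.

[7] B. C. Geiger, "Information-theoretic reduction of Markov chains," arXiv:2204.13896.

[8] "From aggregation to approximate algebraic reductions of finite Markov chains," arXiv:2612.48136.

[9] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Trans. Inf. Theory*, 2019.

[10] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," *Proc. ISIT*, 2020; arXiv:2611.30697.

[11] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[12] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, 2006.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

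[15] V. Jain, F. Koehler and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," arXiv:1808.07226.

[16] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix A. Rounding a mixture of conditional expectations

The mixture $\bar\Pi$ draws a fresh index at every redrawing. We instead give each light state a fixed random index, and compare the two chains on paths that never consult the same state twice.

*Proof of Proposition 2.* Whatever $\tau$ is, each $G_k$ has at most $d_0=m(1+1/\eta)S$ blocks of light states. Put

$$\zeta=\frac{\delta}{Td_0},\qquad\tau_0=\min\Big\{\frac{\delta\zeta}{T^3},\ \frac{\eta^2\zeta^2}{4K^2},\ \frac{\delta^2}{T^2(3mK^2)^T}\Big\}.$$

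The intervals $(\eta^{i+1}\tau_0,\eta^i\tau_0]$, for $0\le i<\lceil T/\delta\rceil$, are disjoint. For one of them, written $(\eta\tau,\tau]$, the states with $p(z)$ in the interval have total mass at most $\delta/T$. Fix this $\tau$. Then

$$\log(1/\tau)=O\big(\log d_0+T\mu+(T/\delta)\log(T/\delta)\big)=O(\log S).$$

Give each light state an independent uniform colour $\mathrm{col}(z)\in[K]$. Let $G^*$ isolate the heavy states and group the light ones by $(\mathrm{col}(z),G_{\mathrm{col}(z)}(z))$. It refines $G_0$ and has at most $1/\tau+Kd_0=S^{O(1)}$ blocks.

*Step 1: most paths are simple.* In the chain driven by $\bar\Pi$, let $\Theta$ be the set of $t\in[T]$ such that step $t$ is not a hold and $Z_t^-$ is light. A *path* $\omega$ records $Z_0$, the moves, all $Z_t^-,Z_t$, and the indices $\mathsf k_t$ for $t\in\Theta$. Denote its probability by $\pi(\omega)$.

For $t\in\Theta$, call $Z_t^-$ and $Z_t$ *marked*, and let $b_t$ be the block of $G_{\mathsf k_t}$ containing them. A path is *simple* if its $2|\Theta|$ marked states are distinct and every $p(b_t)\ge\zeta$.

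Some $p(b_t)$ is below $\zeta$ with probability at most $Td_0\zeta=\delta$. Some marked state has mass above $\eta\tau$ with probability at most $2\delta$. Outside these events, a path that is not simple repeats an earlier marked state $z$, with $p(z)\le\eta\tau$, at some $t\in\Theta$. Write $Q=P_{\rm j}+P_{\rm r}$, so that $Qp\le p$. There are three cases.

1. $Z_t=z$. For each $t$ and each of the at most $2T$ earlier marks, this has conditional probability at most $\tau/\zeta$.
2. $Z_t^-=z$, and $Z_{t-1}$ is heavy or equals $z$. For heavy $z'$ we have $Q_{zz'}\le p(z)/p(z')\le\eta$. Also $Q_{zz}\le\eta+\gamma p_0(z)\le2\eta$. The conditional probability is thus at most $2\eta$ for each $t$ and each mark.
3. $Z_t^-=z$, and $Z_{t-1}$ is light and differs from $z$. Then $Z_{t-1}=Z_{t'}$, where $t'$ is the last element of $\Theta$ before $t$, and $z$ was marked before $Z_{t'}$ was drawn. For each $t'$, $t$ and mark, the conditional probability is at most $\sum_{z'}Q_{zz'}p(z')/\zeta\le\tau/\zeta$.

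Altogether, a path fails to be simple with probability $O(\delta+T^2\eta+T^3\tau/\zeta)=O(\delta)$.

*Step 2: comparing path probabilities.* Call the colouring *balanced* if

$$p(b\cap\mathrm{col}^{-1}(k))\le(1+\eta)\,p(b)/K$$

for every $k$ and every light block $b$ of $G_k$ with $p(b)\ge\zeta$. There are at most $K/\zeta$ such pairs. The left side has mean $p(b)/K$ and variance at most $\tau p(b)/K$. By Chebyshev's inequality, the colouring is unbalanced with probability at most $\tau K^2/(\eta\zeta)^2\le1/4$.

The chain driven by $\Pi_{G^*}$ also generates paths, with $\mathsf k_t=\mathrm{col}(Z_t^-)$. Its path probabilities differ from $\pi$ only in the factors for $t\in\Theta$, where

$$\frac{p(Z_t)}{Kp(b_t)}\quad\text{becomes}\quad\frac{1[\mathrm{col}(Z_t^-)=\mathrm{col}(Z_t)=\mathsf k_t]\;p(Z_t)}{p(b_t\cap\mathrm{col}^{-1}(\mathsf k_t))}.$$

The new factor is read as $0$ when the indicator vanishes. For a balanced colouring, a simple path therefore has probability at least $(1-T\eta)\chi(\omega)\pi(\omega)$, where

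$$\chi(\omega)=\prod_{t\in\Theta}K^2\,1[\mathrm{col}(Z_t^-)=\mathrm{col}(Z_t)=\mathsf k_t].$$

*Step 3: concentration.* For a label word $\xi$, let $X_\xi$ be the sum of $\chi(\omega)\pi(\omega)$ over the simple paths with labels $\xi$. Each simple path has $\mathbb E\chi(\omega)=1$. By Step 1, the numbers $\nu(\bar\Pi)(\xi)-\mathbb EX_\xi$ are nonnegative and sum to $O(\delta)$.

The variables $\chi(\omega)$ and $\chi(\omega')$ are independent unless the paths share a marked state, and their covariance is at most $K^{2T}$. Two independent paths share a marked state with probability at most $4T^2\tau$. By Cauchy–Schwarz,

$$\mathbb E\sum_\xi|X_\xi-\mathbb EX_\xi|\le\sqrt{(3m)^T\cdot4T^2\tau K^{2T}}\le2\delta .$$

By Markov's inequality, some balanced colouring makes this sum at most $4\delta$. For that colouring, $\nu(\Pi_{G^*})(\xi)\ge(1-T\eta)X_\xi$. Consequently

$$\mathrm{TV}(\nu(\Pi_{G^*}),\nu(\bar\Pi))=\sum_\xi\big(\nu(\bar\Pi)(\xi)-\nu(\Pi_{G^*})(\xi)\big)_+=O(\delta).\qquad∎$$

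## Appendix B. Proofs

*Proof of Lemma 2.* For a function $F$ of $Z$, let $|F|$ be its number of values. Choose $F$ maximizing

$$I(A;F|G)-(\phi/\beta)\log|F|,$$

and put $G'=(G,F)$. A constant function scores $0$, so $\log|F|\le\beta$. By maximality and the chain rule, every function $F'$ of $Z$ satisfies

$$I(A;F'|G')\le(\phi/\beta)\log|F'|. \tag{6}$$

Let $\iota(z,b)=\log\big(\mathbb P(b|z)/\mathbb P(b|G(z))\big)$. Its mean is $I(B;Z|G)\le\phi$. Its negative part has mean at most $1$, because $\log x\le x$.

Put $\lambda_j=2^j\mu$ for $0\le j\le j^*=\lceil\log_2T\rceil$. Assign $(z,b)$ to the least class $j$ with $\iota(z,b)\le\lambda_j$, or to class $j^*$ if there is none. In class $j$ we have $\lambda_j\le\mu+2\iota_+$. The probabilities $\pi_j$ of the classes thus satisfy

$$\sum_j\pi_j\lambda_j\le\mu+2(\phi+1)\le5\phi. \tag{7}$$

Let $P_j(b|z)$ equal $\mathbb P(b|z)$ on class $j$ and $0$ elsewhere. Using $Z$ and randomness $\omega$ independent of $(A,Z)$, we construct a variable $B_j$ that equals $b$ with conditional probability $\frac12P_j(b|z)$, and equals a failure symbol otherwise. For fixed $\omega$, it will be determined by $G$ and by a function of $Z$ with at most $e^{2\lambda_j}$ values. For $j=j^*$ any construction works, since $B_j$ itself has at most $e^{T\mu}+1$ values.

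For $j<j^*$, let $\omega$ contain, for each block $g$ of $G$, a list of $n_j=\lceil e^{\lambda_j}\rceil$ independent samples from $\mathbb P(\cdot|g)$, together with independent uniform variables. Scan the list of $g=G(z)$. Accept an entry $b$ with probability $P_j(b|z)/(n_j\mathbb P(b|g))\le1$, and stop at the first acceptance.

With $s=\sum_bP_j(b|z)$, some entry is accepted with probability $1-(1-s/n_j)^{n_j}\ge s/2$, and it then has law $P_j(\cdot|z)/s$. A final coin lowers the success probability to exactly $s/2$. The accepted position, or failure, takes at most $n_j+1\le e^{2\lambda_j}$ values, as required.

Applying (6) for each $\omega$ gives

$$I(A;B_j|G')\le I(A;B_j|G',\omega)\le2\lambda_j\phi/\beta .$$

The variable $B_j$ succeeds with probability $\pi_j/2$. Pinsker's inequality and Cauchy–Schwarz then give, with $b$ ranging over the values of $B$ and $g$ over the blocks of $G'$,

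$$\sum_{a,b,g}\big|\mathbb P(a,B_j=b,g)-\mathbb P(a|g)\mathbb P(B_j=b,g)\big|\le\sqrt{2\pi_j\lambda_j\phi/\beta}.$$

Finally, $\mathbb P(a,b,g)=2\sum_j\mathbb P(a,B_j=b,g)$. By (7) and Cauchy–Schwarz, the sum in the lemma is at most $2\phi\sqrt{10(j^*+1)/\beta}$. ∎

*Proof of Lemma 3.* We use Maurey's sampling argument. A convex combination of functions $\Omega\to[-U,U]$ is uniformly within $\theta$ of an average of $\lceil4NU^2/\theta^2\rceil$ of them. This follows from Hoeffding's inequality and a union bound over $\Omega$.

Let $\mathcal H_1$ consist of the averages of $n_1=\lceil4Ne^{4\kappa u}\rceil$ functions $\varphi_1(\cdot\wedge z)$. Let $\mathcal H_2$ consist of the averages of $n_2=\lceil4N/\varepsilon^2\rceil$ functions $\Gamma(x,\cdot)$. These families approximate the respective convex hulls within $1$ and within $\varepsilon$, and $|\mathcal H_s|\le2^{Nn_s}$.

Draw $x_1,\dots,x_M$ independently and uniformly. We impose two requirements.

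First, take the functions in (a), divided by $e^{2\kappa^2u}$, and the indicators of the sets $\{h>t\}$ with $h\in\mathcal H_2$ and $t\in\mathbb R$. There are at most $\exp(e^{O(u)})$ of these functions, all bounded by $1$. We require each sample average to be within $M^{-1/3}$ of its mean. Each condition fails with probability at most $2\exp(-M^{1/3}/2)$, so all hold with probability above $1/2$.

Second, take the sets $\{h>3e^u\}$, with $h\in\mathcal H_1$, that have measure at most $M^{-2}$. We require each to contain at most $Nn_1\le e^{5\kappa u}$ sample points. This fails with probability at most $2^{Nn_1}M^{Nn_1}M^{-2Nn_1}<1/2$.

Fix a sample meeting both requirements.

**(a)** This holds because $e^{2\kappa^2u}M^{-1/3}\le e^{-u}\le\varepsilon$.

**(b)** Let $h$ be a convex combination of the functions $\Gamma(x,\cdot)$, and let $\tilde h\in\mathcal H_2$ be within $\varepsilon$ of it. Let $t$ be the least number for which $\{\tilde h>t\}$ has measure at most $\varepsilon e^{-b}$. Since $M^{-1/3}\le\varepsilon e^{-b}$, this set contains at most $2\varepsilon e^{-b}M$ sample points, whose $\beta$-mass is at most $2\varepsilon$. Hence $\sum_j\beta(j)\tilde h(x_j)\le t+4\varepsilon$.

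The uniform law on $\{\tilde h\ge t\}$ has a density $g\le e^b/\varepsilon\le e^{2b}$, and $\mathbb E_yg(y)\tilde h(y)\ge t$. Thus

$$\sum_j\beta(j)h(x_j)\le\mathbb E_yg(y)h(y)+6\varepsilon .$$

Apply this first to $h=\sum_i\alpha(i)\Gamma(x_i,\cdot)$. Then apply it, with $\alpha$ in place of $\beta$, to $h=\mathbb E_yg(y)\Gamma(y,\cdot)$. By Lemma 1, the sum in (b) is at most $2e^2\sqrt{ab/N}+12\varepsilon\le27\sqrt{ab/N}$.

**(c)** Let $h(x)=\mathbb E_zf(z)\varphi_1(x\wedge z)$, and let $\tilde h\in\mathcal H_1$ be within $1$ of it. By (4), $h\le2\mathcal T_{\rho_1}f$, so

$$\{h>4e^u\}\subseteq\{\tilde h>3e^u\}\subseteq\{\mathcal T_{\rho_1}f>e^u\}.$$

By (3) with $q=6\kappa^3$ and Markov's inequality, the last set has measure at most

$$\exp(-qu+q^2\sigma\kappa u)=e^{-3\kappa^3u}\le M^{-2}.$$

The second requirement therefore applies to the middle set, which proves (c). ∎
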